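# Sharp Signal Conditions for the Generalized Information Criterion in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how strong the signal must be for the generalized information criterion (GIC) to select the true model uniformly over designs. The errors are Gaussian with known variance, the true model has at most $q$ of the $p$ covariates, and models of size at most $s$ are searched. The penalty satisfies $\lambda-2\log p-\log\log p\to\infty$. The signal strength is $n\rho\beta_{\min}^2/\sigma^2$, where $\rho$ is the smallest sparse eigenvalue of order $s+q$. With $L=\lambda/\{\lambda-2\log(p/s)\}$, a signal strength of order

$$\lambda\max\Big[1,\ \min\Big\{s,\ L,\ \frac{qL^2}{s},\ \frac{n}{s\lambda}\Big\}\Big]$$

is sufficient. When $s\log p=o(n)$, this order is also necessary, even for designs with an arbitrarily small fixed restricted isometry constant. Under further growth conditions the leading constant is one. For suitable $s$, the corrected RIC therefore needs a signal strength of order $(\log p)^2/\log\log p$ to find a single covariate. Related lower bounds are given for the extended BIC and for general penalties on the model size.

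**Keywords:** model selection consistency, generalized information criterion, minimal signal strength, sparse Riesz condition, lower bound

## 1. Introduction

Information criteria for high-dimensional regression charge at least about $2\log p$ per covariate, because a smaller charge admits noise variables. The corrected RIC of Zhang and Shen (2010) stays close to this limit. So does the extended BIC of Chen and Chen (2008), with its parameter equal to one, when $\log p$ is much larger than $\log n$. The reason for keeping the penalty small is to retain weak signals.

Kim, Kwon and Choi (2012) studied these criteria through the generalized information criterion (GIC) considered by Shao (1997). For Gaussian errors, their Theorem 3 gives consistency when $\lambda-2\log p-\log\log p\to\infty$ and the signal strength is of larger order than both $\lambda$ and $s\log p$. Here $s$ is the largest model size searched. Luo and Chen (2013) require a signal strength of larger order than $q\log p$ for the extended BIC, where $q$ is the true model size and $s$ is a fixed multiple of $q$.

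Weaker signal conditions are known for other procedures. A signal strength of order $\log p$ suffices for best subset selection when the true model size is known (Guo et al., 2020). It also suffices when the penalty is a sufficiently large multiple of $\log p$. See Shen et al. (2012), Zhang and Zhang (2012) and, more recently, Zhang et al. (2026). Gao and Aragam (2025) treat unknown sparsity with a penalty tuned to the design and the signal. These results do not say whether the extra factor $s$ is needed for penalties close to $2\log p$.

In this paper we find the required signal strength up to constants, for the whole range of penalties above, when $s\log p=o(n)$. The factor $s$ is necessary until $s$ reaches a critical size determined by the penalty. Beyond that size the required factor stops growing, and eventually it decreases to one. In several regimes we also find the leading constant.

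The lower bound comes from the following mechanism. When $\lambda$ is close to $2\log p$, many noise variables miss selection by a small margin, so adding several of them costs little. If each is slightly correlated with a true covariate, together they can reproduce its effect. The criterion then drops the true covariate and saves one full penalty. The matching upper bound averages independent copies of a wrongly selected fit and applies the sparse Riesz condition to the average.

Section 2 fixes the notation. Section 3 states the main theorems and gives examples. Section 4 treats other criteria and discusses the proofs, and Section 5 concludes. All proofs are in the appendices.

## 2. Generalized Information Criterion

Consider the model

$$Y=\mathbf X\beta^*+\varepsilon,$$

where $\mathbf X$ is a deterministic $n\times p_n$ matrix. For $\pi\subset\{1,\dots,p_n\}$, let $\mathbf X_\pi$ be the corresponding submatrix, $V_\pi$ its column space and $P_\pi$ the orthogonal projection onto $V_\pi$. We write $P_V$ for the projection onto a general subspace $V$.

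Let $R_n(\pi)=\|Y-P_\pi Y\|^2$. The criterion $\mathrm{GIC}_{\lambda_n}$ with search size $s_n$ selects

$$\hat\pi=\operatorname*{argmin}_{|\pi|\le s_n}\ \big\{R_n(\pi)+\lambda_n|\pi|\sigma^2\big\}.$$

An *instance* is a pair $(\mathbf X,\beta^*)$ whose true model $\pi^*=\{j:\beta_j^*\ne0\}$ satisfies $1\le|\pi^*|\le q_n$. A criterion is *consistent* along a sequence of instances if $\Pr(\hat\pi=\pi^*)\to1$. It *fails* along the sequence if $\Pr(\hat\pi=\pi^*)\to0$. From now on we usually omit the subscript $n$.

## 3. Signal Strength Required by the GIC

### 3.1 Regularity Conditions

We use two conditions.

- **B1:** $\varepsilon\sim N(0,\sigma^2\mathbf I)$ with $\sigma^2$ known, $1\le q\le s\le p$, and $p\to\infty$.
- **B2:** $\lambda-2\log p-\log\log p\to\infty$.

Condition B2 is the lower bound on the penalty in Theorem 3 of Kim et al. (2012).

Let $\rho$ be the minimum, over $1\le|\pi|\le s+q$, of the smallest eigenvalue of $\mathbf X_\pi'\mathbf X_\pi/n$. The *signal strength* of an instance is

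$$\Delta^2=\frac{n\rho}{\sigma^2}\min_{j\in\pi^*}\beta_j^{*2}.$$

Conditions A3 and A4 of Kim et al. (2012) bound this quantity below by a multiple of $n^{c_2-c_1}$.

**Remark 1** *Kim et al. (2012) state their sparse Riesz condition for sets of size at most $s$, but their proofs apply it to $\pi\cup\pi^*$. We therefore use the order $s+q$, and we read their condition in this way in all comparisons.*

For $0<\delta<1$, an instance is *$\delta$-regular* if $\mathbf X_{\pi^*}'\mathbf X_{\pi^*}/n=\mathbf I$ and all eigenvalues of $\mathbf X_\pi'\mathbf X_\pi/n$ lie in $[1-\delta,1+\delta]$ whenever $|\pi|\le s+q$. The upper bounds do not need this property.

Finally, define

$$\omega=\lambda-2\log(p/s),\qquad L=\frac{\lambda}{\omega},$$

and

$$H=\min\Big\{s,\ L,\ \frac{qL^2}{s},\ \frac{n}{s\lambda}\Big\},\qquad \tau=\lambda\max(1,H).\tag{1}$$

Roughly, $\omega$ is the net cost of including one of the $s$ best noise variables, and $L$ such variables cost as much as one full penalty. Under B1 and B2, $\omega\ge\log\log p$ and $L\ge1$ for large $n$.

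### 3.2 The Main Theorems

The first two theorems show that $\tau$ is the order of the required signal strength.

**Theorem 2** *Assume B1 and B2. Then $\mathrm{GIC}_\lambda$ is consistent along every sequence of instances with $\Delta^2\ge700\,\tau$ for large $n$.*

**Theorem 3** *Assume B1, B2 and $s\log p=o(n)$. For every $\delta\in(0,1)$ there is a constant $c>0$, depending only on $\delta$, and a sequence of instances along which $\mathrm{GIC}_\lambda$ fails, such that for large $n$ the instances are $\delta$-regular and $\Delta^2\ge c\,\tau$.*

Under further conditions, both constants can be taken arbitrarily close to one.

**Theorem 4** *Assume B1, B2, $q=o(s)$, $\log q=o(\log p)$ and $s(\log p)^2=O(n)$. Assume also one of the following:*

*(a) $s=o(L)$;*

*(b) $qL^2=o(s)$;*

*(c) $\omega/\log\log p\to\infty$, and each of $s/L$ and $s/(qL)$ tends to $0$ or to $\infty$.*

*Fix $\delta\in(0,1)$. Then $\mathrm{GIC}_\lambda$ is consistent along every sequence of instances with $\Delta^2\ge(1+\delta)\tau$ for large $n$. It fails along some sequence with $\Delta^2\ge(1-\delta)\tau$ for large $n$.*

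We give three examples. The first compares Theorem 2 with the earlier sufficient condition. The other two concern polynomial and exponential growth of $p$.

**Example 1** *If $\lambda\ge4\log p$, then $L\le2$ and $\tau\le2\lambda$. Otherwise we use $\omega\ge\log\log p$ and $\min(s\lambda,n/s)\le\sqrt{n\lambda}$. In both cases,*

$$\tau=O\Big(\lambda+\min\Big\{s\log p,\ \frac{(\log p)^2}{\log\log p},\ \sqrt{n\log p}\Big\}\Big).$$

*Hence $s\log p$ in Theorem 3 of Kim et al. (2012) can be replaced by this minimum. In particular, their condition $s\log p=o(n^{c_2-c_1})$ can be deleted when $p$ grows polynomially.*

**Example 2** *Let $p\asymp n^\gamma$ with $\gamma>0$, $q=1$ and $s\le(\log p)^3$. For the corrected RIC, $\lambda=2(\log p+\log\log p)$ and $L\asymp\log p/\log\log p$. Theorems 2 and 3 give the following orders.*

| Search size | Required signal strength |
|---|---|
| $s\le L$ | $s\log p$ |
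| $L\le s\le L^2$ | $(L^2/s)\log p$ |
| $s\ge L^2$ | $\log p$ |

*The largest value is of order $(\log p)^2/\log\log p$. By Theorem 4, the threshold is $(2+o(1))s\log p$ when $s\to\infty$ and $s=o(L)$. It is $(2+o(1))\log p$ when $L^2=o(s)$, which is the best possible value for any procedure even on orthogonal designs (Butucea et al., 2018).*

**Example 3** *Let $\log p\asymp n^\gamma$ with $0<\gamma<1/3$, $q=1$ and $s=\lfloor\log p/\log n\rfloor$. For the corrected RIC, $H\asymp L\asymp s$. It therefore fails along $\delta$-regular instances with $\Delta^2\ge c\,n^{2\gamma}/\log n$. In contrast, the GIC with $\lambda=3\log p$ is consistent whenever $\Delta^2\ge Cn^\gamma$ for a large constant $C$.*

*These instances satisfy conditions A1–A5 of Kim et al. (2012) with $c_1=c_3=0$ and any $c_2\in(\gamma,2\gamma)$. Moreover, $\lambda=o(n^{c_2})$. Thus their condition on $s\log p$ cannot be deleted in general.*

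## 4. Remarks

### 4.1 Other Penalties on the Model Size

The lower bound does not need a linear penalty. For a deterministic function $\phi=\phi_n$, consider the criterion

$$\hat\pi=\operatorname*{argmin}_{|\pi|\le s}\ \big\{R_n(\pi)+\phi(|\pi|)\sigma^2\big\}.\tag{2}$$

**Theorem 5** *Assume B1, B2, $s\log p=o(n)$ and $H\ge100$ for large $n$. Suppose that $\phi(k)-\phi(m)\le(k-m)\lambda$ for $1\le m\le k\le s$. Then the conclusion of Theorem 3 holds for the criterion (2).*

The extended BIC with parameter one has $\phi(k)=k\log n+2\log\binom pk$. It satisfies the assumption on $\phi$ with $\lambda=2\log p+\log n$. In the setting of Example 3, it therefore also fails at a signal strength of order $n^{2\gamma}/\log n$.

### 4.2 The Cost of Detecting Weak Signals

One might hope to avoid this loss by a better choice of $\phi$. The next theorem shows that it is forced by good performance on orthogonal covariates.

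**Theorem 6** *Assume B1, $q=s\ge2$ and $s(\log p)^2=O(n)$. Let $\alpha=\alpha_n\in(0,1/300]$ satisfy $\alpha\sqrt{\log p}\to\infty$ and $\log s\le\alpha\log p$. Suppose that the criterion (2) is consistent along some sequence of instances with*

$$|\pi^*|=s,\qquad \mathbf X_{\pi^*}'\mathbf X_{\pi^*}/n=\mathbf I,\qquad n\beta_j^{*2}=2(1+\alpha)\sigma^2\log p\quad(j\in\pi^*).$$

*Then, for every $\delta\in(0,1)$, it fails along a sequence of instances that, for large $n$, are $\delta$-regular and satisfy*

$$\Delta^2\ge c\min(s,1/\alpha)\log p,$$

*where $c>0$ depends only on $\delta$.*

Suppose that $s\to\infty$, $\log s=o(\log p)$ and $s(\log p)^2=O(n)$. Then no criterion of the form (2) can attain both the constant $2$ on orthogonal designs and the rate $\log p$ on all $\delta$-regular instances, for true models of size up to $s$.

The order in Theorem 6 is attained. The GIC with $\lambda=(2+\alpha)\log p$ has $\tau=O(\min(s,1/\alpha)\log p)$. On an orthogonal design it is a thresholding rule, and it satisfies the hypothesis of Theorem 6 when $\log s=o(\alpha^2\log p)$.

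### 4.3 The Two Roles of $s$

The threshold $\tau$ is not monotone in $s$, because $s$ enters the problem twice. A larger $s$ admits more competing models. It also raises the order of the sparse eigenvalue in $\Delta^2$, so that a given value of $\Delta^2$ says more about the design.

The proof of Theorem 2 uses the second effect. If a wrong model contains $k$ noise variables, then $\lfloor s/k\rfloor$ independent copies of its fit can be averaged within the scope of the sparse Riesz condition. This step is a form of Maurey's empirical method (Pisier, 1981), applied here conditionally on a selection error.

The lower bound uses one direction that is weakly correlated with many nearly orthogonal columns. A related design appears in the worst-case example of Berk et al. (2013) for post-selection inference. The factor $L$ is analogous to the growth of the constants in risk bounds near the minimal penalty (Birgé and Massart, 2007).

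## 5. Concluding Remarks

Lowering the penalty toward $2\log p$ gains only a constant factor for weak orthogonal signals. It can lose an unbounded factor under mild correlation, and (1) gives the order of this loss. A penalty $(2+\alpha)\log p$ with fixed $\alpha>0$ keeps the loss bounded.

Some cases remain open. Theorem 4 does not give the leading constant when $q\asymp s$, at the corners $s\asymp L$ and $s\asymp qL$, or for the corrected RIC in the middle range of Example 2. We have also not treated penalties below B2, non-Gaussian errors or an estimated variance.

## Appendix A. Proof of Theorem 2

In all appendices, $\sigma^2=1$, $\ell=\log p$, and $n$ is sufficiently large. Put $u=\sqrt\ell$ and $t_0=0$. For $1\le k\le p$, let

$$t_k=k\{2\log(p/k)+\log\ell+6\},\qquad \omega_k=\lambda-t_k/k.$$

Then $6\le t_k/k\le3\ell$ and $\omega_k=\omega_1+2\log k$. By B2, $\omega_1\to\infty$. We interpret $k\omega_k$ as zero when $k=0$.

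For a deterministic subspace $V$ and a set $A$ of covariates, define

$$Q_V(A)=\|P_{V+V_A}\varepsilon\|^2-\|P_V\varepsilon\|^2,\qquad Z_V=\max_A\{Q_V(A)-t_{|A|}\}.$$

The maximum includes $A=\emptyset$, so $Z_V\ge0$. When $V=V_{\pi^*}$, we write $Q(A)$ and $Z$.

**Lemma 7** *(a) For every $V$ and $x\ge0$, $\Pr(Z_V>x)\le e^{-x/3}$.*

*(b) Suppose $\rho>0$. With probability tending to one, every $A$ disjoint from $\pi^*$ with $|A|=k\le s$ satisfies*

$$Q(A)+\frac{(Q(A)-k-u\sqrt n)_+^2}{2n}\le t_k+u.\tag{3}$$

**Proof.** The Chernoff bound gives $\Pr(\chi_k^2\ge t)\le(et/k)^{k/2}e^{-t/2}$ for $t\ge k$. Using $\binom pk\le(ep/k)^k$ and $6\le t_k/k\le3\ell$, we obtain

$$\binom pk\Big\{\frac{e(t_k+x)}k\Big\}^{k/2}e^{-(t_k+x)/2}\le(\sqrt3\,e^{-3/2})^k\,e^{x/12-x/2}\le2^{-k}e^{-x/3}.\tag{4}$$

Since $Q_V(A)$ is chi-square with at most $|A|$ degrees of freedom, summing (4) over $k\ge1$ proves (a).

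For (b), the case $k=0$ is trivial. For $k\ge1$, let $t^*$ solve

$$t^*+\frac{(t^*-k-u\sqrt n)_+^2}{2n}=t_k+u.$$

Then $k\le t^*\le t_k+u$, and (3) is equivalent to $Q(A)\le t^*$. The variables $Q(A)$ and $\|\varepsilon\|^2-Q(A)$ are independent, with laws $\chi_k^2$ and $\chi^2_{n-k}$. We use the bound $\Pr(\chi_d^2\le d-x)\le e^{-x^2/(4d)}$ for $x\ge0$ (Laurent and Massart, 2000). It gives

$$\begin{aligned}
\Pr\big(Q(A)>t^*,\ \|\varepsilon\|^2\le n+u\sqrt n\big)
&\le\Big(\frac{et^*}k\Big)^{k/2}\exp\Big\{-\frac{t^*}2-\frac{(t^*-k-u\sqrt n)_+^2}{4n}\Big\}\\
&\le\Big\{\frac{e(t_k+u)}k\Big\}^{k/2}e^{-(t_k+u)/2}.
\end{aligned}$$

By (4), the sum over $A$ is at most $e^{-u/3}$. Finally, Chebyshev's inequality gives $\Pr(\|\varepsilon\|^2>n+u\sqrt n)\le2/u^2$. ■

The next lemma is the main step.

**Lemma 8** *Suppose that $\Delta>0$ and that $\mathrm{GIC}_\lambda$ is not consistent. Along a subsequence, there are integers $1\le m\le q$ and $0\le k\le s$, and numbers $0\le\eta\le(\log q)/\lambda+o(1)$, with the following properties. With $x=k\omega_k/(m\lambda)$ and $r=\lfloor s/\max(k,1)\rfloor$,*

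$$0\le x\le1+u/\lambda,\tag{5}$$

$$k\le2m\quad\text{or}\quad k^2\le144\,nm/\lambda,\tag{6}$$

$$\frac{\Delta^2}\lambda\le\Big(\sqrt{2\eta}+\sqrt{1-x+5\eta}\Big)^2+\frac{(\sqrt{k/m}+5)^2}{r}.\tag{7}$$

**Proof.** *Step 1: fixing the omitted variables.* Write $D=\pi^*\setminus\hat\pi$, $A=\hat\pi\setminus\pi^*$, $m=|D|$ and $k=|A|$. Let $\mathbf e=(P_{\pi^*\cup A}-P_{\hat\pi})Y$. Then $R_n(\hat\pi)-R_n(\pi^*)=\|\mathbf e\|^2-Q(A)$. The definition of $\hat\pi$ therefore implies

$$\|\mathbf e\|^2\le Q(A)-(k-m)\lambda.\tag{8}$$

If $m=0$ and $k\ge1$, then (8) gives $Z\ge\omega_1$. By Lemma 7(a), this has probability tending to zero. Hence, along a subsequence, the event $F$ on which $m\ge1$ and the conclusion of Lemma 7(b) holds has probability at least some $\delta_0>0$.

On $F$, (3) and (8) give

$$k\omega_k+\frac{(Q(A)-k-u\sqrt n)_+^2}{2n}\le m\lambda+u\le2m\lambda.$$

This proves (5), and also $k\le2m\lambda$. If $k>2m$, then (8) gives $Q(A)-k\ge k\lambda/4$. The last display then yields

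$$k\lambda/4\le u\sqrt n+2\sqrt{nm\lambda}\le3\sqrt{nm\lambda},$$

which proves (6).

Give each possible pair $(D,k)$ with $D\ne\emptyset$ the weight $(2q)^{-|D|}/\{(k+1)(k+2)\}$. The weights sum to at most one. So there is a deterministic pair $(D,k)$ such that the event $\mathcal E\subset F$ on which this pair occurs has probability at least $\delta_0$ times its weight. Fix this pair and put

$$\Lambda=1+\log\{1/\Pr(\mathcal E)\},\qquad\eta=\Lambda/(m\lambda).$$

Since $k\le2m\lambda$, we have $\Lambda\le m\log q+o(m\lambda)$. In particular, $\eta\le1$.

Let $\mathrm E_*$ denote expectation given $\mathcal E$. If $W\ge0$ and $\Pr(W>t)\le e^{-t/c}$ for all $t\ge0$, then

$$\mathrm E_*W\le\int_0^\infty\min\{1,e^{-t/c}/\Pr(\mathcal E)\}\,dt=c\Lambda.\tag{9}$$

This applies with $c=3$ to every $Z_V$, and with $c=2$ to a $\chi_1^2$ variable. If $W\sim\chi_m^2$, then Jensen's inequality and $\mathrm Ee^{W/4}=2^{m/2}$ give $\mathrm E_*W\le2m+4\Lambda$.

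*Step 2: averaging wrong fits.* Let $S=\pi^*\setminus D$. On $\mathcal E$, define

$$d=(\mathbf I-P_S)(P_{\hat\pi}Y-\mathbf X\beta^*).$$

Then $d=\mathbf Xh$, where $h$ is supported on $\pi^*\cup A$ and $h_j=-\beta_j^*$ for $j\in D$.

Take $r$ independent copies of $h$ from its conditional law given $\mathcal E$, and let $\bar h$ be their average. The support of $\bar h$ has at most $q+rk\le q+s$ elements, and $\bar h_j=-\beta_j^*$ for $j\in D$. Therefore $\|\mathbf X\bar h\|^2\ge n\rho\|\bar h\|^2\ge m\Delta^2$. Taking expectations gives

$$m\Delta^2\le\|\mathrm E_*d\|^2+\frac1r\,\mathrm E_*\|d\|^2.\tag{10}$$

*Step 3: the second moment.* Let $v=(P_{\pi^*\cup A}-P_S)\varepsilon$. Since $P_{\hat\pi}Y=\mathbf X\beta^*+P_{\pi^*\cup A}\varepsilon-\mathbf e$ and $\mathbf e\perp V_S$, we have $d=v-\mathbf e$. By $t_k\le k\lambda$ and (8),

$$\|v\|^2\le\|(P_{\pi^*}-P_S)\varepsilon\|^2+k\lambda+Z,\qquad\|\mathbf e\|^2\le m\lambda+Z.$$

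The first term on the right has the unconditional law $\chi_m^2$. The bounds at the end of Step 1 give

$$(\mathrm E_*\|d\|^2)^{1/2}\le\sqrt{k\lambda+2m+7\Lambda}+\sqrt{m\lambda+3\Lambda}\le\sqrt{k\lambda}+5\sqrt{m\lambda}.\tag{11}$$

*Step 4: the mean.* Choose a deterministic unit vector $w\perp V_S$ with $w'\mathrm E_*d=\|\mathrm E_*d\|$. Put $U=V_{\pi^*}+\operatorname{span}(w)$ and

$$\tilde v=(P_{U+V_A}-P_S)\varepsilon,\qquad\zeta=\|P_U\varepsilon\|^2-\|P_{\pi^*}\varepsilon\|^2.$$

The variable $\zeta$ is chi-square with at most one degree of freedom. The vector $\tilde v-v$ is orthogonal to $V_{\pi^*\cup A}$, which contains $\mathbf e$. Its squared norm is $\zeta+Q_U(A)-Q(A)$. By (8),

$$\begin{aligned}
\|\tilde v-d\|^2&=\zeta+Q_U(A)-Q(A)+\|\mathbf e\|^2\\
&\le\zeta+Z_U+t_k-(k-m)\lambda\\
&=\zeta+Z_U+m\lambda(1-x).
\end{aligned}$$

Because $U$ is deterministic, (9) gives $\mathrm E_*\|\tilde v-d\|^2\le m\lambda(1-x+5\eta)$. Also, $w'\tilde v=w'\varepsilon$ and $\mathrm E_*(w'\varepsilon)^2\le2\Lambda$. Hence

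$$\|\mathrm E_*d\|=\mathrm E_*\{w'\varepsilon-w'(\tilde v-d)\}\le\sqrt{m\lambda}\,\Big(\sqrt{2\eta}+\sqrt{1-x+5\eta}\Big).$$

Substituting this and (11) into (10) proves (7). ■

**Lemma 9** *Let $m$ and $k$ be as in Lemma 8, and put $J=k^2/(sm)$. If $k>8m$ and $J\ge8/\omega_1$, then*

$$\lambda<4\ell,\qquad0\le\omega-\omega_k\le3\log\ell+6,\qquad k\le10mL,\qquad J\le144H.$$

**Proof.** By (5), $k\omega_k\le2m\lambda$. If $\lambda\ge4\ell$, then $\omega_k\ge\lambda/4$ and $k\le8m$. Thus $\lambda<4\ell$, and

$$\frac sk=\frac{k}{mJ}\le\frac{8\ell}{\omega_1J}\le\ell.$$

The second claim now follows from $\omega-\omega_k=2\log(s/k)+\log\ell+6$.

If $\omega_k\ge\log\ell$, then $\omega\le5\omega_k$, so $k\omega\le10m\lambda$. Otherwise $2\log k\le\omega_k<\log\ell$, so $k\omega\le\sqrt\ell\,(4\log\ell+6)\le\lambda$. In both cases $k\le10mL$.

Together with $k\le s$ and $1\le m\le q$, this gives $J\le s$, $J\le10L$ and $J\le100qL^2/s$. Finally, (6) gives $J\le144n/(s\lambda)$. ■

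**Proof of Theorem 2.** Suppose that the GIC is not consistent, and apply Lemma 8. Since $\eta\le1$, the first term in (7) is less than $15$. Since $1/r\le2k/s$ for $k\ge1$, the second term is at most $4J+50$.

If the hypotheses of Lemma 9 hold, then $J\le144H$. Otherwise $J\le8$. Along the subsequence, therefore,

$$\Delta^2\le\lambda\{65+576\max(1,H)\}\le641\,\tau.$$

This contradicts $\Delta^2\ge700\,\tau$. ■

## Appendix B. Proofs of Theorems 3 and 5

Throughout this appendix we assume B1, B2 and $s\ell=o(n)$. All statements also apply along subsequences.

Fix $\kappa\ge0$, and let $1\le m\le q$. Put $N=s+q$, $\theta=\kappa/\sqrt N$ and $\nu=n-m\ge n/2$. Let $f_1,\dots,f_m$ be orthonormal vectors in $\mathbb R^n$, and let $\bar f=m^{-1/2}\sum_jf_j$. Let $g_{m+1},\dots,g_p$ be independent $N(0,\mathbf I/\nu)$ vectors in the orthogonal complement of $f_1,\dots,f_m$, independent of $\varepsilon$. Define the columns of $\mathbf X$ by

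$$X^j=\sqrt n\,f_j\quad(j\le m),\qquad X^i=\sqrt n\,(\theta\bar f+g_i)\quad(i>m).\tag{12}$$

The true model is $\pi^*=\{1,\dots,m\}$.

**Lemma 10** *With probability tending to one, all eigenvalues of $\mathbf X_\pi'\mathbf X_\pi/n$, for all $|\pi|\le N$, lie between $(1-o(1))(1+\kappa)^{-2}$ and $(1+o(1))(1+\kappa)^2$.*

**Proof.** For $j\le\nu$, the singular values of a $\nu\times j$ standard Gaussian matrix lie within $\sqrt j+t$ of $\sqrt\nu$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $j=\min(N,p-m)$ and $t=2\sqrt{N\ell}$, and use a union bound over at most $p^N$ sets. With probability tending to one,

$$\Big\|\sum_ic_ig_i\Big\|^2=(1+o(1))\|c\|^2$$

uniformly over vectors $c$ with at most $N$ nonzero entries.

Fix a support for $c$ of size at most $N$, and write $h=(b,c)$ with $b\in\mathbb R^m$. Define $Th=(\theta m^{-1/2}(\sum_ic_i)\mathbf 1_m,\,0)$. Then $\|\mathbf Xh\|^2/n=(1+o(1))\|(\mathbf I+T)h\|^2$. We have $\|T\|\le\kappa$ and $T^2=0$. So both $\mathbf I+T$ and its inverse $\mathbf I-T$ have norm at most $1+\kappa$. ■

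Below we show that a criterion errs with probability tending to one over both the design and the noise. By Markov's inequality, we can then fix deterministic designs that satisfy the conclusion of Lemma 10 and along which the criterion fails.

**Lemma 11** *Suppose that $L\ge100$, $1\le m\le q$, $m\le k\le s$ and*

$$\limsup_{n\to\infty}\ \frac{k(\omega+2\log\ell)+16k^2\ell^2/n}{m\lambda}<1.\tag{13}$$

*Suppose also that $\phi(k)-\phi(m)\le(k-m)\lambda$. Then, for every fixed $\kappa>0$, the criterion (2) fails along a sequence of instances of the form (12) that satisfy the conclusion of Lemma 10 and*

$$\Delta^2\ge(1-o(1))\Big(\frac\kappa{1+\kappa}\Big)^2\Big(1-\frac3L\Big)\frac{\lambda k^2}{m(s+q)}.\tag{14}$$

**Proof.** Define $a>0$ by

$$a^2=2\log(p/s)-2\log\ell=\lambda-\omega-2\log\ell.$$

Since $\omega\ge\log\ell$, we have $(1-3/L)\lambda\le a^2\le2\ell$. Also, $L\ge100$ implies $s\le\sqrt p$. Set $\beta_j^*=ka\theta/\sqrt{nm}$ for $j\le m$, so that $\mathbf X\beta^*=ka\theta\bar f$. Lemma 10 then gives (14).

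Let $\varepsilon_\perp=(\mathbf I-P_{\pi^*})\varepsilon$ and $z_i=\sqrt\nu\,g_i'\varepsilon_\perp/\|\varepsilon_\perp\|$. The $z_i$ are independent standard normal variables. The number of them exceeding $a$ is binomial, with mean at least a constant times

$$p\,e^{-a^2/2}/a=s\ell/a\ge s\sqrt{\ell/2}.$$

Let $A$ index the $k$ largest $z_i$. It follows that, with probability tending to one, $a\le z_i\le2\sqrt\ell$ for all $i\in A$.

Put $G=\sum_{i\in A}g_i$ and $z_A=\sum_{i\in A}z_i$. Given $\varepsilon$, the components of the $g_i$ orthogonal to $\varepsilon_\perp$ are independent of all the $z_i$. Hence

$$\varepsilon'G=\frac{\|\varepsilon_\perp\|}{\sqrt\nu}\,z_A,\qquad\|G\|^2=\frac{z_A^2+kW}{\nu},\qquad W\sim\chi^2_{\nu-1}.$$

Both $\|\varepsilon_\perp\|/\sqrt\nu$ and $W/\nu$ equal $1+O_p(n^{-1/2})$.

The space $V_A$ contains the vector

$$\frac a{\sqrt n}\sum_{i\in A}X^i=\mathbf X\beta^*+aG.$$

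Therefore $R_n(A)\le\|\varepsilon-aG\|^2$, while $R_n(\pi^*)=\|\varepsilon\|^2-\|P_{\pi^*}\varepsilon\|^2$. Consequently, with probability tending to one,

$$\begin{aligned}
R_n(\pi^*)-R_n(A)&\ge2a\,\varepsilon'G-a^2\|G\|^2-\|P_{\pi^*}\varepsilon\|^2\\
&\ge ka^2-\frac{16k^2\ell^2}n-O_p\Big(\frac{k\ell}{\sqrt n}+m\Big).
\end{aligned}$$

By (13), $k\ell/\sqrt n\le\sqrt{m\lambda}$, so the last term is $o_p(m\lambda)$. The criterion at $\pi^*$ thus exceeds the criterion at $A$ by at least

$$m\lambda-k(\omega+2\log\ell)-16k^2\ell^2/n-o_p(m\lambda).$$

By (13), this is positive with probability tending to one. ■

**Lemma 12** *For every $\gamma\in(0,1)$, $\mathrm{GIC}_\lambda$ fails along a sequence of instances with $\Delta^2\ge(1-\gamma)\lambda$ for large $n$. For every fixed $\delta$, these instances are $\delta$-regular for large $n$.*

**Proof.** Use (12) with $m=1$, $\kappa=0$ and $\sqrt n\beta_1^*=\sqrt{(1-\gamma/2)\lambda}$. Lemma 10 gives the stated properties. With probability tending to one,

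$$R_n(\emptyset)-R_n(\pi^*)=(\sqrt n\beta_1^*+f_1'\varepsilon)^2<\lambda,$$

so the empty model is preferred to $\pi^*$. ■

**Proof of Theorem 5.** Take

$$m=\min(q,\lceil s/L\rceil),\qquad K=\sqrt{Hsm}.\tag{15}$$

If $m=q$, then $Hs\le qL^2=mL^2$. Otherwise $m\ge s/L$, and $Hs\le Ls\le mL^2$. Also, $Hm\le H(s/L+1)\le2s$ and $H\le n/(s\lambda)$. Thus

$$K\le mL,\qquad K\le\sqrt2\,s,\qquad K^2\le nm/\lambda.\tag{16}$$

Let $k=\lfloor K/5\rfloor$. Since $H\ge100$, we have $L\ge100$ and $K\ge10m$. Hence $m\le K/10\le k\le s$. Using (16), $\omega\ge\log\ell$ and $\lambda\ge2\ell$, the ratio in (13) is at most $3/5+4/25<1$.

Apply Lemma 11 with $\kappa=\delta/4$. The instances are $\delta$-regular for large $n$, and (14) gives

$$\Delta^2\ge\Big(\frac\kappa{1+\kappa}\Big)^2\frac{\lambda H}{300}.$$

Since $\tau=\lambda H$, the proof is complete. ■

**Proof of Theorem 3.** For the indices $n$ with $H\ge100$, use Theorem 5 with $\phi(k)=k\lambda$. For the other indices, $\tau\le100\lambda$, and we use Lemma 12 with $\gamma=1/2$. ■

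## Appendix C. Proof of Theorem 4

**Sufficiency.** Suppose that the GIC is not consistent, and apply Lemma 8. Since $\log q=o(\ell)$, we have $\eta\to0$. Thus

$$\frac{\Delta^2}\lambda\le1-x+\frac{(\sqrt{k/m}+5)^2}r+o(1),\qquad0\le x\le1+o(1).\tag{17}$$

We show that $\Delta^2\le(1+o(1))\tau$ along a further subsequence, which contradicts the assumption on $\Delta^2$. We may assume that $J=k^2/(sm)$ either tends to zero or is bounded away from zero. Note that $s\to\infty$, because $q=o(s)$.

If $J\to0$, then $(k/s)^2=Jm/s\to0$, so $r\to\infty$. Also, $k/(mr)\le2J\to0$. Hence (17) gives $\Delta^2\le(1+o(1))\lambda$.

Now let $J$ be bounded away from zero. Then $(k/m)^2=Js/m\to\infty$. Lemma 9 applies, and (17) becomes

$$\frac{\Delta^2}\lambda\le1-x+(1+o(1))\frac k{mr}+o(1).\tag{18}$$

Since $\lambda<4\ell$ and $s\ell^2=O(n)$, the term $n/(s\lambda)$ is at least a constant times $\ell$, whereas $L=o(\ell)$. Hence $H=\min(s,L,qL^2/s)$. We consider the three cases.

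Under (a), $H=s\to\infty$ and $k/(mr)\le s$. So (18) gives $\Delta^2\le(1+o(1))\lambda H$.

Under (b), $H\to0$. This is incompatible with $J\le144H$, so only the case $J\to0$ can occur.

Under (c), Lemma 9 gives $\omega_k/\omega\to1$. Hence $k/m=(1+o(1))xL$, and in particular $L\to\infty$. There are two possibilities.

- If $s/(qL)\to0$, then $H=\min(s,L)\to\infty$ and $k/(mr)\le(1+o(1))H$. The claim follows from (18).
- If $s/(qL)\to\infty$, then $H=qL^2/s$ and $k\le10qL=o(s)$. Therefore $k/(mr)=(1+o(1))J\le(1+o(1))x^2H$. By convexity in $x$, we have $1-x+x^2H\le(1+o(1))\max(1,H)$ for $0\le x\le1+o(1)$. The claim again follows from (18).

**Necessity.** For the indices with $H\le1$, we have $\tau=\lambda$, and Lemma 12 applies. This covers case (b).

Consider the indices with $H>1$ in case (a) or (c). Then $L^2>s/q\to\infty$. Define $m$ and $K$ by (15), so that (16) holds. Fix $\gamma\in(0,1)$ and let $k=\lfloor(1-\gamma)K\rfloor$.

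We have $K/m\ge\sqrt{s/q}\to\infty$. If $s/L\to0$, then $m=1$ and $Hm\le s$. If $s/L\to\infty$, then $Hm\le L(s/L+1)=(1+o(1))s$. In either case $K\le(1+o(1))s$, so $m\le k\le s$.

We next check (13). Under (a), $k(\omega+2\log\ell)\le3s\omega=o(\lambda)$. Under (c), $K\le mL$ gives $k(\omega+2\log\ell)\le(1-\gamma+o(1))m\lambda$. In both cases,

$$\frac{k^2\ell^2}{nm\lambda}\le\frac{Hs\ell^2}{n\lambda}=O(L/\lambda)=O(1/\omega)\to0.$$

Lemma 11 now gives instances along which the GIC fails and

$$\Delta^2\ge(1-o(1))\Big(\frac\kappa{1+\kappa}\Big)^2(1-\gamma)^2\lambda H.$$

Choosing $\kappa$ large and $\gamma$ small completes the proof. ■

## Appendix D. Proof of Theorem 6

Put $\lambda=2(1+2\alpha)\ell$. Then B2 holds, $4\alpha\ell\le\omega\le6\alpha\ell$, and $L\ge1/(3\alpha)\ge100$. Let $k=s$ and $m=\lceil5s/L\rceil$, so that $1\le m<s$.

Consider the given sequence of instances, and write $b^2=2(1+\alpha)\ell$. Deleting a fixed set of $s-m$ true covariates increases the residual sum of squares by a variable distributed as $\sum_{j=1}^{s-m}(b+z_j)^2$, where the $z_j$ are independent standard normal variables. By consistency, with probability tending to one,

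$$\frac{\phi(s)-\phi(m)}{s-m}\le\frac1{s-m}\sum_{j=1}^{s-m}(b+z_j)^2=b^2+O_p(\sqrt\ell).$$

The left side is deterministic, and $(\lambda-b^2)/\sqrt\ell=2\alpha\sqrt\ell\to\infty$. Hence $\phi(s)-\phi(m)\le(s-m)\lambda$ for large $n$.

Condition (13) holds because

$$s(\omega+2\log\ell)\le3s\omega\le\frac35m\lambda,\qquad\frac{s^2\ell^2}{nm\lambda}\le\frac{s\ell^2}{5n\omega}\to0.$$

Apply Lemma 11 with $\kappa=\delta/4$. The criterion fails along $\delta$-regular instances for which $\Delta^2$ is at least $\lambda s/m$ times a positive constant depending only on $\delta$. Finally,

$$\frac sm\ge\frac{\min(s,L)}6\ge\frac{\min(s,1/\alpha)}{18},$$

and $\lambda\ge2\ell$. ■
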